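\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\trace}{\operatorname{trace}}

\title[A direct proof of a Fej\'er-Riesz factorization]{A direct proof of the Fej\'er-Riesz factorization\\ of positive generalized trigonometric polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G(z)=(I-zA)^{-1}B$, with $A$ stable, $(A,B)$ reachable and $B$ of full column rank. A theorem of Georgiou and Lindquist says that if $G^*\Lambda G$ is positive definite on the unit circle, then it has a unique normalized outer factor of the form $CG$. We give a short proof that needs only linear algebra and the multiplication of Laurent series. It uses no Riccati equation, no entropy functional and no earlier factorization theorem, not even the scalar one. We write down a candidate for the inverse of the factor, and a single identity shows that its expansion contains no negative powers of $z$. The factorization and the location of the zeros then follow together.
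\end{abstract}

\maketitle

\section{Introduction}

By the theorem of Fej\'er and Riesz \cite[Section 1.12]{GZ}, a trigonometric polynomial
\[
p(e^{i\theta})=\sum_{k=-(n-1)}^{n-1}c_ke^{ik\theta}
\]
that takes only positive values equals $|g(e^{i\theta})|^2$ for some polynomial $g$ of degree at most $n-1$ with no roots in the closed unit disc. Thus $p$ is a Hermitian form in the functions $1,z,\ldots,z^{n-1}$, and its factor is a linear form in the same functions. Georgiou and Lindquist \cite[Theorem 1.1]{GL} showed that this remains true when the monomials are replaced by the input-to-state transfer function of a stable linear system. The purpose of this note is to prove their theorem from first principles.

\begin{theorem}[Generalized Fej\'er-Riesz theorem]\label{thm:main}
Suppose that $A\in\mathbb C^{n\times n}$ has all its eigenvalues in the open unit disc, that $B\in\mathbb C^{n\times m}$ has rank $m$, that $(A,B)$ is reachable, and that $\Lambda\in\mathbb C^{n\times n}$ is Hermitian. Put
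\[
G(z):=(I-zA)^{-1}B,\qquad p(z):=G(z)^*\Lambda G(z),
\]
and assume that $p$ is positive definite at every point of the unit circle. Then exactly one pair $(C,\Omega)\in\mathbb C^{m\times n}\times\mathbb C^{m\times m}$ satisfies
\begin{equation}\label{eq:factor}
p(z)=V(z)^*\,\Omega\,V(z),\qquad\text{where } V(z):=CG(z),
\end{equation}
together with the conditions
\begin{itemize}
\item[i)] $CB=I$,
\item[ii)] $\Omega$ is Hermitian and positive definite,
\item[iii)] $\det V(z)\neq0$ for $|z|\le1$.
\end{itemize}
If $A$, $B$ and $\Lambda$ are real, then so are $C$ and $\Omega$.
\end{theorem}

Here $^*$ is the conjugate transpose, extended off the circle by para-conjugation. The matrix $\Lambda$ may be indefinite and $A$ may be singular. The classical case arises when $A$ is the lower shift matrix and $B$ is the first unit vector, so that $G(z)$ is the column with entries $1,z,\ldots,z^{n-1}$.

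Two proofs are given in \cite{GL}. The first draws on the maximum entropy solution of a matricial moment problem \cite{ME,IT}. The second combines duality of cones, the positive real lemma and continuity of the stabilizing solution of a Riccati equation. The factorization can also be read off from an earlier Riccati formula of Ferrante, Pavon and Zorzi \cite[Lemma 11.4.1]{FPZ}, after a change of variables due to Avventi \cite{Avventi}; see the account in \cite[Section III-B]{Zhu}.

For ordinary matrix trigonometric polynomials several short proofs are known, and these also allow zeros on the circle. The one in \cite{EJL} starts from Wiener's general factorization theorem. Those of Rosenblum \cite{Rosenblum} and of Dritschel and Woerdeman \cite{DW}, which cover operator coefficients as well, work with infinite Toeplitz matrices. The elementary proof of Ephremidze \cite{Eph} builds a rational factor by Gaussian elimination and the scalar theorem, removes its poles and then its zeros from the disc one at a time, and finally bounds its degree.

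The proof below needs none of these tools, and it involves no induction or approximation. Its one substantial step is Lemma~\ref{lem:causal}. Section~\ref{sec:notation} introduces the candidate for $(C,\Omega)$, which is the one used in \cite{ME,GL}, and Sections~\ref{sec:lemma} and~\ref{sec:proof} contain the whole argument. Section~\ref{sec:nonneg} records a consequence for non-negative $p$.

\begin{remark}
The statement in \cite{GL} places $C$ in $\mathbb R^{m\times n}$, which for complex data has to be read as $\mathbb C^{m\times n}$. Indeed, in the classical case with $n=2$ and $p(e^{i\theta})=|1+\frac i2e^{i\theta}|^2$, the unique $C$ is $[1,\ i/2]$. Also, $\det V$ is referred to there as a polynomial. In general it is rational: by i) we have $V=I+zCAG$, so that
\[
\det V(z)=\frac{\det\big(I-z(A-BCA)\big)}{\det(I-zA)},
\]
and iii) says that the numerator has no root in the closed disc.
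\end{remark}

\section{Motivation and notation}\label{sec:notation}

All functions below are matrix-valued and analytic in an annulus containing the unit circle. Such a function has an absolutely convergent Laurent expansion $F(z)=\sum_kF_kz^k$, and we write
\[
F^*=F(z)^*:=\sum_kF_k^*z^{-k},\qquad
\int F:=\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{i\theta})\,d\theta=F_0 .
\]
Thinking of $z$ as the delay, we call $F$ \emph{causal} if $F_k=0$ for all $k<0$. A causal function is analytic in a neighborhood of the closed disc and satisfies $\int F=F(0)$. Products of causal functions are causal, and
\[
G(z)=\sum_{k\ge0}A^kBz^k
\]
is causal. A causal function that is Hermitian on the circle is constant, because $F_k=F_{-k}^*=0$ for $k>0$.

Assume the hypotheses of Theorem~\ref{thm:main} until the end of Section~\ref{sec:proof}, and let
\begin{equation}\label{eq:R}
R:=\int Gp^{-1}G^* .
\end{equation}
This is the state covariance of the filter $G$ when its input has spectral density $p^{-1}$. It is positive definite: if $x^*Rx=0$, then $x^*G$ vanishes on the circle, so $x^*A^kB=0$ for all $k\geq 0$, and $x=0$ by reachability. As $B$ has rank $m$, we may define
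\begin{equation}\label{eq:formula}
\Omega:=B^*R^{-1}B>0,\qquad C:=\Omega^{-1}B^*R^{-1}.
\end{equation}

These formulas come from \cite{ME} and \cite[Section 4]{GL}. In the classical case they solve the Yule-Walker equations for the weight $1/p$, whose connection with the factor of $p$ goes back to Szeg\H{o} \cite[Section 11.2]{Szego}. We borrow only the formulas from these sources.

If $V=CG$ is to satisfy \eqref{eq:factor}, its inverse must be $p^{-1}V^*\Omega$. The latter function is well defined before anything is known about $V$, and we shall show directly that it is causal.

\section{A criterion for causality}\label{sec:lemma}

\begin{lemma}\label{lem:causal}
Let $X$ be an $m\times m$ function such that, for some constant matrix $L$,
\begin{equation}\label{eq:hyp}
X^*p=LG\qquad\text{and}\qquad\int GX=B.
\end{equation}
Then $X$ is causal and $X(0)=I$.
\end{lemma}

\begin{proof}
Write $X=X_++Y$, where $X_+:=I+\sum_{k\ge1}X_kz^k$, so that $Y$ contains no positive powers of $z$. We must show that $Y=0$.

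Since $\int GX_+=G(0)X_+(0)=B$, we have $\int GY=0$. Hence, for every $j\ge0$,
\begin{equation}\label{eq:state}
(GY)_j=\sum_{k\ge0}A^{j+k}BY_{-k}=A^j\int GY=0,
\end{equation}
that is, $GY$ contains only negative powers of $z$. Now
\begin{equation}\label{eq:key}
Y^*pY=(X^*p-X_+^*p)\,Y=\big(L-X_+^*G^*\Lambda\big)\,(GY).
\end{equation}
The first factor on the right contains no positive powers of $z$, so the product has no constant term. Thus $\int Y^*pY=0$, and $Y=0$ because $p>0$ on the circle.
\end{proof}

\begin{remark}
Equation \eqref{eq:state} has a simple meaning. The input $Y$ leaves the state of the filter $G$ equal to zero at time $0$ and is then switched off, so the state stays at zero. Equation \eqref{eq:key} shows that the same input then has zero energy with respect to the weight $p$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection*{Existence}
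Take $(C,\Omega)$ from \eqref{eq:formula}, so that i) and ii) hold. Put $V=CG$ and
\[
X:=p^{-1}V^*\Omega=p^{-1}G^*R^{-1}B .
\]
Then $X^*p=\Omega CG$ and $\int GX=RR^{-1}B=B$. By Lemma~\ref{lem:causal}, $X$ is causal and $X(0)=I$. In the identity
\begin{equation}\label{eq:const}
X^*pX=\Omega VX
\end{equation}
the left side is Hermitian on the circle and the right side is causal. Both are therefore equal to the constant $\Omega V(0)X(0)=\Omega$. The right side gives $VX=I$ throughout the closed disc, which proves iii). The left side gives $X^*pX=\Omega$, which is \eqref{eq:factor} since $X=V^{-1}$.

\subsection*{Uniqueness}
Let $(C,\Omega)$ now be any pair satisfying \eqref{eq:factor} and i)--iii). Then $V^{-1}=p^{-1}G^*C^*\Omega$ is causal and equals $I$ at the origin, so
\[
RC^*\Omega=\int GV^{-1}=B .
\]
Hence $\Omega C=B^*R^{-1}$. Multiplying on the right by $B$ gives $\Omega=B^*R^{-1}B$, so the pair is the one in \eqref{eq:formula}.

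\subsection*{Real data}
If $A$, $B$ and $\Lambda$ are real, replacing $\theta$ by $-\theta$ conjugates the entries of the integrand in \eqref{eq:R}. Thus $R$ is real, and so are $\Omega$ and $C$. \hfill$\Box$

\begin{remark}
The use of an identity such as \eqref{eq:const} to produce a constant is a classical device of Wiener-Hopf factorization and prediction theory; compare \cite{HL}. There the causal function $X$ is obtained from an infinite Toeplitz system or a projection in Hilbert space, and the form of the factor and its behavior on the circle remain to be determined. Here the factor has the form $CG$ from the outset and $X$ is rational. The contribution of this note is the direct verification of causality by \eqref{eq:state} and \eqref{eq:key}, which we have not seen elsewhere.
\end{remark}

\section{Factorization in the non-negative case}\label{sec:nonneg}

The second proof in \cite{GL} begins with a factorization of non-negative $p$ having an $n\times m$ factor, obtained by duality of cones \cite[Corollary 3.1]{GL}. A standard limiting argument now gives such a factorization, with a square factor, as a consequence of the theorem.

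\begin{corollary}
Let $A$, $B$ and $\Lambda$ be as in Theorem~\ref{thm:main}, but assume only that $p\ge0$ on the unit circle. Then $p=G^*L^*LG$ for some $L\in\mathbb C^{m\times n}$. If $\det p$ is not identically zero, $L$ can be chosen so that $\det(LG(z))\ne0$ for $|z|<1$.
\end{corollary}

\begin{proof}
Since $G$ has rank $m$ on the circle, the theorem applies to $\Lambda+\varepsilon I$ for every $\varepsilon>0$. Let $(C_\varepsilon,\Omega_\varepsilon)$ be the resulting pair and put $L_\varepsilon:=\Omega_\varepsilon^{1/2}C_\varepsilon$, so that
\[
p+\varepsilon G^*G=G^*L_\varepsilon^*L_\varepsilon G .
\]
The Gramian $W:=\int GG^*$ is positive definite by reachability, and
\[
\trace(L_\varepsilon WL_\varepsilon^*)=\trace(\Lambda W)+\varepsilon\trace W .
\]
Hence $L_\varepsilon$ stays bounded as $\varepsilon\to0$, and along some sequence it converges to a matrix $L$ with $p=G^*L^*LG$. Along this sequence the zero-free functions $\det(L_\varepsilon G)$ converge to $\det(LG)$ uniformly on the closed disc. By Hurwitz's theorem, $\det(LG)$ either has no zero in the open disc or vanishes identically. In the latter case $\det p$ vanishes identically as well.
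\end{proof}

\end{document}
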